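# A Chomsky–Schützenberger Theorem for Graph Classes of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured ridge regression can be trained on a class of graphs once a few counts over that class are known. For cycles and cliques these counts have closed forms. For graphs of treewidth at most $k\ge3$ they can be computed by dynamic programming, but to our knowledge no finite description of their generating function is available. We prove two results.

(i) For every class of labelled graphs of bounded treewidth definable in counting monadic second-order logic, the generating function solves a finite system of polynomial equations in the unknowns and their exponentials. Among minor-closed classes, this holds for all definable subclasses exactly when the treewidth is bounded.

(ii) Without counting quantifiers, every such class obeys a logical limit law under the Boltzmann distribution.

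The main difficulty is that a graph need not have a canonical root. We show that all symmetries of large prime order of an indecomposable graph are rotations, count the rotations by a logarithm, and deduce from an arithmetic theorem of André that the remainder is algebraic.

## Notational Conventions

- $[n]=\{1,\dots,n\}$, and $\overline{\mathbb Q}$ is the field of algebraic numbers.
- $k\ge1$ is a fixed bound on the treewidth.
- $N(C)$ is the set of vertices outside $C$ with a neighbour in $C$.
- Connected sets are non-empty. Cliques may be empty.
- MSO is monadic second-order logic, and CMSO adds predicates for the size of a set modulo a constant. *Definable* means CMSO-definable unless we say otherwise.

# 1 Introduction

## 1.1 Why Count Graph Classes?

Vembu (2009) showed that a structured predictor can be trained without decoding under a *counting assumption*. For an output space $\mathcal Y$ with embedding $\psi$, one needs
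$$|\mathcal Y|,\qquad \Psi=\sum_{y\in\mathcal Y}\psi(y),\qquad C=\sum_{y\in\mathcal Y}\psi(y)\psi^\top(y).$$
That thesis gives formulae for cycles, permutations and cliques. For graph properties such as bounded treewidth and bounded outerplanarity it has none, and relaxes $\mathcal Y$ to the set of all graphs. This leaves the question of which graph classes have counting formulae, and of what kind.

For words the corresponding question has a classical answer: unambiguous context-free languages have algebraic generating functions (Chomsky and Schützenberger, 1963). Labelled graphs require more. Forests have exponential generating function $\exp(T-T^2/2)$, where $T=ze^T$, and cycles give a logarithm. We show that the exponential function and its inverse are all that must be added.

## 1.2 Goals and Contributions

**Theorem 1.** *Let $\mathcal G$ be a definable class of graphs, possibly coloured, of treewidth at most $k$. Let $g_n$ be the number of its members with vertex set $[n]$. There are polynomials $P_1,\dots,P_m$ over $\overline{\mathbb Q}$ such that the system*
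$$P_i(z,y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})=0,\qquad i\in[m],\tag{1}$$
*holds at the origin and has an invertible Jacobian with respect to $y$ there, and such that its unique power series solution with $y(0)=0$ satisfies*
$$y_1=\sum_{n\ge1}g_n\frac{z^n}{n!}.$$

The theorem applies to all graphs of treewidth at most $k$, to $k$-outerplanar graphs, and to every minor-closed class excluding a planar graph. It also applies to their Hamiltonian, $3$-colourable or degree-constrained members.

We derive three consequences. The counting assumption holds with a nearly linear number of arithmetic operations. Bounded treewidth is the exact limit of the theorem among minor-closed classes. Finally, the equations in the proof yield a logical limit law.

## 1.3 Outline

Section 2 collects tools. Section 3 shows that suitably rooted graphs have algebraic generating functions. Sections 4 and 5 remove the root for graphs without clique separators. Section 6 proves Theorem 1, and Section 7 gives the consequences.

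## 1.4 Bibliographical Notes

Bodirsky et al. (2007) found equations for treewidth two, and Castellví et al. (2024) for chordal graphs of bounded treewidth. Baste et al. (2018) bounded the counts for general $k$. The closest work is by Zou et al. (2026), who count and sample graphs of bounded treewidth with an MSO property in polynomial time by dynamic programming. Polynomial-time counting is therefore known, and our contribution concerns the form of the generating function. Heinig et al. (2018) proved MSO limit laws for uniform graphs from addable minor-closed classes.

We borrow several ideas. The combination of added edges, clique separators and extremal minimum separators comes from the isomorphism test of Lokshtanov et al. (2017). Section 6 uses the dissymmetry method (Bergeron et al., 1998), which Chapuy et al. (2008) and Castellví et al. (2024) used to avoid integration. The logarithm in Section 5 is analogous to the one for heaps of pieces (Viennot, 1986).

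# 2 Preliminaries

## 2.1 Pieces and Types

A *coloured graph* is a simple graph with no clique of more than $k+1$ vertices, in which each ordered non-empty clique has a colour from a fixed finite set. This covers vertex labels, edge labels and orientations.

A *piece* is a coloured graph with a tuple of *terminals*. Its other vertices are *interior*. Isomorphisms respect the terminals, so automorphisms fix them. Pieces can be glued along tuples of terminals that induce the same coloured graph.

The *$q$-type* of a piece is the set of sentences of quantifier rank and moduli at most $q$ that it satisfies. We use the following standard facts, which hold for both MSO and CMSO (Courcelle and Engelfriet, 2012; Makowsky, 2004).

- **(T1)** For a bounded number of terminals there are finitely many $q$-types, and each is definable. The type of a gluing is determined by the types of its parts.
- **(T2)** Treewidth at most $r$ is definable. On such graphs, quantification over sets of edges or ordered cliques adds no power.
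- **(T3)** Glue a piece to each clique of a piece $A$ of treewidth at most $k$, and record its $q$-type in the colours of that clique. The recoloured pieces $A$ for which the result has a given $q$-type form a definable class.

Take one variable $x_c$ for each isomorphism type $c$ of non-empty coloured clique. The *weight* $w(P)$ of a piece has a factor $z$ for each interior vertex and a factor $x_c$ for each clique of type $c$ that contains an interior vertex. For a class $\mathcal P$, put
$$F_{\mathcal P}=\sum_{P}\frac{w(P)}{|\operatorname{Aut}P|}\ \in\ \mathcal R:=\overline{\mathbb Q}[x][[z]],$$
where the sum runs over isomorphism classes. This is the exponential generating function with labelled interior vertices.

We also use two standard facts on separators. Among the minimum vertex sets meeting all paths from a set $A$ to a set $B$, there is a unique one closest to $A$. In a graph of treewidth at most $r$, for every vertex set $W$ one can delete at most $r+1$ vertices and split the rest into two parts, with no edge between them, each containing at most $2|W|/3$ vertices of $W$.

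## 2.2 Power Series

Call a power series $f$ in any number of variables *exp-algebraic* if $f-f(0)$ is the first coordinate of the solution of a system as in Theorem 1, with $z$ replaced by those variables.

Concatenating systems shows that this class is closed under sums, products, substitution of series without constant term, and the implicit function theorem. It contains $e^t$ and $\log(1+t)$. It also contains all algebraic power series, since each is a coordinate of the solution of a polynomial system with invertible Jacobian (Artin and Mazur, 1965).

**Theorem 2** (André, 1989, Chapter VIII). *If $f\in\mathbb Z[[u]]$ and $f'$ is algebraic over $\mathbb Q(u)$, then $f$ is algebraic.*

We need a version with parameters $t=(t_1,\dots,t_l)$.

**Lemma 3.** *If $f\in\mathbb Z[t][[u]]$ and $\partial f/\partial u$ is algebraic over $\mathbb Q(t,u)$, then so is $f$.*

*Proof.* Let $g=\partial f/\partial u$ satisfy a non-zero polynomial equation of total degree $d$. The equation stays non-zero at a Zariski-dense set of integer points $t$. At such a point, the specialisation $f_t$ is algebraic by Theorem 2.

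The normalised trace of $f_t$ to $\mathbb C(u,g_t)$ also has derivative $g_t$, so $f_t$ lies in that field. On the corresponding curve, $u$ and $g_t$ each have at most $d$ poles, counted with multiplicity. Hence $df_t=g_t\,du$ has at most $3d$ poles, and so does $f_t$. It follows that the series $u^if_t^j$ with $0\le i,j\le3d$ are linearly dependent.

The maximal minors of the coefficient matrix of the series $u^if^j$ are polynomials in $t$. They vanish on a Zariski-dense set, and therefore identically. This gives a linear dependence over $\mathbb Q(t)$. ∎

# 3 Counting Tame Pieces

We begin with pieces that can be explored from their terminals with boundedly many choices at each step.

**Definition 4.** A piece is *$r$-tame* if it has treewidth at most $r$ and satisfies two conditions.

(a) For every connected set $C$ of interior vertices, there are distinct $a,b\in N(C)$ and a set of at most $r$ vertices of $C$ meeting every path in $C$ from a neighbour of $a$ to a neighbour of $b$.

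(b) At most $r$ connected sets of interior vertices have any given neighbourhood.

**Proposition 5.** *Let $\mathcal P$ be a definable class of $r$-tame pieces with at most $r$ terminals. Then $F_{\mathcal P}=Q(z,x,f)$, where the vector $f$ solves $f=zR(z,x,f)$, and $Q,R$ are polynomial with non-negative rational coefficients. In particular, $F_{\mathcal P}$ is algebraic.*

*Proof.* Call a tame piece *basic* if its interior $C$ is connected, its terminals are an ordering of $W=N(C)$, and $|W|\le4r+3$. We select a non-empty set $X\subseteq C$ in each basic piece.

If $|W|\le3r+3$, take the first pair $a,b$ satisfying (a). Let $X$ be the minimum set as in (a) that is closest to the neighbours of $a$.

Otherwise there is a partition $W=W_0\cup W_1\cup W_2$ with $|W_1|,|W_2|\le2|W|/3$, such that at most $r+1-|W_0|$ vertices meet all paths in $C$ from neighbours of $W_1$ to neighbours of $W_2$. Take the first such partition, and let $X$ be the minimum such set closest to the neighbours of $W_1$. Here $W_1$ and $W_2$ are non-empty because $|W|/3>r+1$.

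In both cases $X\ne\emptyset$, since $C$ is connected. A component of $C-X$ has at most $4r+3$ neighbours in the first case, and at most $2|W|/3+r+1\le|W|$ in the second. With any ordering of its neighbours, it is therefore a basic piece. By (b), the number of components is bounded.

Choose $q$ large enough to express membership in $\mathcal P$, being basic, and the selection rule. Let $f_\theta$ be the series of basic pieces of $q$-type $\theta$.

Order $X$, the components of $C-X$, and the neighbourhood of each component. The piece is then described by a list of smaller basic pieces and a bounded *template*: the coloured graph on $W\cup X$ together with the tuples at which the smaller pieces are glued. By (T1), the template and the types of the smaller pieces decide whether the result is basic of type $\theta$ with selected set $X$. The number of orderings depends only on the template.

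Dividing by that number and summing over templates expresses $f_\theta$ as a polynomial in $z,x,f$ with non-negative rational coefficients. It is divisible by $z$ because $X\ne\emptyset$. The same decomposition with $X=\emptyset$, applied to the members of $\mathcal P$, gives $Q$. The system has an invertible Jacobian, so its solution is algebraic. ∎

We may also give weights to some terminals and cliques of terminals. This only multiplies finitely many subclasses by monomials.

**Summary.** Tame pieces are counted by polynomial equations. The next two sections treat graphs whose terminals give no such starting point.

# 4 Symmetries of Atoms

## 4.1 Atoms and Windings

A graph is *prime* if no clique separates it; in particular, it is connected. It is *tight* if any two non-adjacent vertices can be separated by at most $k$ other vertices.

An *atom* is a piece $H$ of treewidth at most $k$ that is prime, tight and not complete, and whose terminals are distinct and form a clique $S_0$. An interior vertex is *low* if its degree is at most $4k$. A large wheel with its hub as terminal is an atom for $k=3$, and has no canonical vertex on its rim.

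In an atom, at most $k$ connected sets have a given neighbourhood. Indeed, a neighbourhood shared by two such sets is a separator. It thus contains two non-adjacent vertices, and each of the sets supplies a path between them.

Let $X$ be a connected multigraph and $\alpha:H_1(X;\mathbb Z)\to\mathbb Z$ a homomorphism. We represent $\alpha$ by antisymmetric integer labels on directed edges. Define
$$\kappa(\alpha)=\max\Big\{\sum_i\alpha(c_i):\ c_1,c_2,\dots\text{ vertex-disjoint oriented cycles}\Big\}.$$
For $X$ simple and an integer $s\ge1$, consider the linear program
$$\min\sum_v(b_v-a_v)\quad\text{subject to}\quad a_v\le b_v,\qquad a_v+s\,\alpha(u,v)\le b_u,\tag{2}$$
with one constraint for each vertex $v$ and one for each directed edge $(u,v)$. Its matrix is totally unimodular. Its dual is the assignment problem over permutations that fix each vertex or move it along an edge. Hence its value is $s\kappa(\alpha)$.

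Take an integer optimum for $s=1$. At most $\kappa(\alpha)$ vertices have $a_v<b_v$, and $\alpha(u,v)=a_u-a_v$ on edges between the others. Thus
$$\text{some set of at most }\kappa(\alpha)\text{ vertices meets every cycle }c\text{ with }\alpha(c)\ne0.\tag{3}$$

Put $h=k+1$, $\ell=72h$, $\Lambda=\ell\cdot\ell!$ and $K=h\Lambda$.

**Definition 6.** A *winding* of an atom $H$ is a pair $(S,\alpha)$. Here $S\supseteq S_0$ is a clique without low vertices, and $\alpha:H_1(H-S;\mathbb Z)\to\mathbb Z$ is a surjective homomorphism such that:

- **(W1)** $\kappa(\alpha)\le K$.
- **(W2)** For every clique $Q$ of $H$, some set of at most $K$ vertices outside $Q\cup S$ meets every cycle $c$ of $H-S$ with $\alpha(c)\ne0$.

An atom has finitely many windings, and we write $\omega(H)$ for their number. By (W2), $\alpha$ vanishes on triangles.

## 4.2 Automorphisms of Large Prime Order

**Proposition 7.** *There is $p_0=p_0(k)\ge3$ such that every automorphism of an atom of prime order $p\ge p_0$ fixes exactly two windings.*

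We first need an additive lemma.

**Lemma 8.** *Let $p>\ell$ be prime, and let $I\subseteq\mathbb Z/p$ satisfy $p/4\le|I|\le3p/4$. Put $E_s=\{a:|I\triangle(I+a)|\le s\}$. There is a non-zero $\mu\in\mathbb Z/p$ such that every element of $\mu E_{6h}$ has a representative in $[-\Lambda,\Lambda]$.*

*Proof.* We have $E_s+E_t\subseteq E_{s+t}$. The average of $|I\triangle(I+a)|$ over $a$ is $2|I|(p-|I|)/p\ge3p/8$.

If $|E_s|\ge2$, the Cauchy–Davenport theorem shows that the $j$-fold sumset of $E_s$ is all of $\mathbb Z/p$ for some $j\le2p/(|E_s|-1)$. Then $js\ge3p/8$. Consequently $|E_s|\le6s+1$ for all $s$.

We may assume that $E_{6h}$ contains some $a\ne0$. For $b\in E_{6h}$, the $(\ell+1)^2$ sums $ia+jb$ with $0\le i,j\le\ell$ lie in $E_{12h\ell}$, which has at most $\ell^2+1$ elements. Hence $ia=jb$ for some integers $i,j$ of absolute value at most $\ell$, not both zero. Necessarily $j\ne0$. With $\mu=\ell!\,a^{-1}$, the element $\mu b$ is represented by $i\,\ell!/j$. ∎

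*Proof of Proposition 7.* Let $\sigma$ be the automorphism and $U$ its set of fixed vertices. Throughout, $p$ is large in terms of $k$.

**The fixed set.** Let $D$ be a component of $H-U$, and suppose that $a,b\in N(D)$ are non-adjacent. The minimum $a$–$b$ separator closest to $a$ is $\sigma$-invariant and has at most $k<p$ vertices, so it lies in $U$. It then misses a path through $D$, a contradiction.

Thus $N(D)$ is a clique, and primality gives $D=H-U$ and $N(D)=U$. Each vertex of $U$ has degree at least $p$, so none is low. Also $U\supseteq S_0$.

The action of $\sigma$ on $D$ is free. Let $B$ be the quotient multigraph and $\pi:D\to B$ the projection. A closed walk $c$ in $B$ lifts to a walk from a vertex $v$ to $\sigma^{\nu(c)}v$. This defines a homomorphism $\nu:H_1(B;\mathbb Z)\to\mathbb Z/p$, which is non-zero since $D$ is connected.

**Existence.** Fix $v_0\in D$. Delete a set $Y$ of at most $h$ vertices and split $D-Y$ into two non-adjacent parts, each containing at most two thirds of the orbit of $v_0$. Let $A$ be one part, and put
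$$I(v)=\{i:\sigma^iv\in A\},\qquad I=I(v_0).$$
Then $p/4\le|I|\le3p/4$.

If $uv$ is an edge and $i\in I(u)\triangle I(v)$, then $\sigma^iu$ or $\sigma^iv$ lies in $Y$. Along a lift of a path or cycle $c$ of $B$, the set $I(\cdot)$ therefore changes in at most $2|Y\cap\pi^{-1}c|\le2h$ elements. In particular, each orbit contains a vertex $v$ with $|I(v)\triangle I|\le2h$.

Lift a cycle $c$ from such a vertex. Since $I(\sigma^av)=I(v)-a$, we obtain two conclusions. First, $\nu(c)\in E_{6h}$. Second, if $\nu(c)\ne0$, then $c$ meets $\pi(Y)$, because a non-empty proper subset of $\mathbb Z/p$ differs from all its non-trivial translates.

Take $\mu$ from Lemma 8 and a spanning tree of $B$. Define a homomorphism $\beta:H_1(B;\mathbb Z)\to\mathbb Z$ by giving each fundamental cycle $c$ the representative of $\mu\nu(c)$ in $[-\Lambda,\Lambda]$. Then $\beta\equiv\mu\nu\pmod p$.

We claim that $|\beta(c)|\le\Lambda$ for every cycle $c$, by induction on its number of non-tree edges. If there are at least two, deleting them splits $c$ into several paths. A shortest tree path between two of these splits $c$ into two cycles with fewer non-tree edges. Hence $|\beta(c)|\le2\Lambda$. As $\beta(c)$ is congruent to an integer in $[-\Lambda,\Lambda]$ and $p>3\Lambda$, the claim follows.

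Thus $\beta(c)\ne0$ implies $\nu(c)\ne0$, and at most $h$ such cycles are disjoint. This gives $\kappa(\beta)\le K$.

Put $\alpha_0(\gamma)=\beta(\pi\gamma)/p$ for closed walks $\gamma$ in $D$. This homomorphism is integer-valued, non-zero and $\sigma$-invariant. Disjoint cycles in $D$ project to a directed multigraph whose in-degrees and out-degrees agree and are at most $p$. After padding with dummy loops, König's edge-colouring theorem splits it into $p$ families of disjoint directed cycles. Hence $\kappa(\alpha_0)\le\kappa(\beta)\le K$.

Divide $\alpha_0$ by a positive integer to obtain a surjective $\alpha$. Let $Z$ be a set as in (3). All its translates under $\sigma$ have the same property, and a clique meets at most $Kh<p$ of the sets $\sigma^iZ$. So (W2) holds, and $(U,\pm\alpha)$ are two fixed windings.

**Uniqueness.** Let $(S,\alpha')$ be a fixed winding. Since $|S|<p$, we have $S\subseteq U$. Sum the $p$ translates of an edge labelling that represents $\alpha'$. The sum descends to the quotient $B'$ of $H-S$ and defines a homomorphism $\beta'$ with
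$$\beta'(\pi\gamma)=p\,\alpha'(\gamma)\quad\text{for all closed walks }\gamma\text{ in }H-S.\tag{4}$$

If a cycle $c$ of $B'$ avoids $U$, its preimage is a union of disjoint cycles with total value $\beta'(c)$. Hence $|\beta'(c)|\le K$.

If $c$ meets $U$, it lifts to a cycle $\gamma$ that visits each orbit at most once. Apply (W2) with $Q=U$. Each of the resulting vertices lies on at most one of the $p$ translates of $\gamma$, so some translate avoids them all. Hence $\alpha'(\gamma)=0$ and $\beta'(c)=0$.

Suppose that $S\ne U$. Every closed walk in $B'$ based at a vertex of $U\setminus S$ lifts to a closed walk. By (4), all values of $\beta'$ are divisible by $p$. Since $|\beta'|\le K<p$ on cycles, we get $\beta'=0$ and $\alpha'=0$, a contradiction.

Thus $S=U$ and $B'=B$. By (4), $\beta'$ vanishes modulo $p$ on the kernel of $\nu$, so it is a multiple of $\beta$ modulo $p$. For cycles $c,c'$, the integer $\beta(c)\beta'(c')-\beta(c')\beta'(c)$ is then divisible by $p$ and has absolute value at most $2\Lambda K<p$. It is therefore zero. So $\beta'$ and $\beta$ are proportional, and surjectivity gives $\alpha'=\pm\alpha$. ∎

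**Corollary 9.** *For every atom $H$, no prime $p\ge p_0$ divides the denominator of $(2-\omega(H))/|\operatorname{Aut}H|$.*

*Proof.* Let $P$ be a non-trivial Sylow $p$-subgroup of $\operatorname{Aut}H$. It permutes the two windings fixed by a central element of order $p$, and fixes both because $p$ is odd. It acts freely on the remaining windings, since otherwise an element of order $p$ would fix three. Hence $|P|$ divides $\omega(H)-2$. ∎

**Summary.** Subtracting the windings removes all large primes from the denominators of the generating function.

# 5 Counting Atoms

Let $\mathcal K$ be a definable class of atoms with a fixed coloured terminal clique $S_0$.

**Theorem 10.** *There are polynomials $p_i(z,x)$ and algebraic series $a\in\mathcal R$ and $b_i\in1+z\mathcal R$ such that*
$$F_{\mathcal K}=a+\sum_ip_i\log b_i,\tag{5}$$
*where the sum is finite.*

We may assume that the colour of a vertex shows whether it is low. This refinement is definable, and identifying variables afterwards preserves the form (5). Multiply the variables of low vertices by a new variable $u$, and write $\dot F$ for the derivative of $F$ in $u$ at $u=1$. Put
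$$L=\sum_{H\in\mathcal K}\omega(H)\frac{w(H)}{|\operatorname{Aut}H|}.$$

**Proposition 11.** *The series $L$ has the form (5), and $\dot L$ is algebraic.*

We prove this by cutting a wound atom into a cyclic sequence of tame pieces.

## 5.1 Slicings

Fix an atom $H$ with a winding $(S,\alpha)$, and put $j=\kappa(\alpha)\in[K]$. Its *cover* $\Gamma$ has vertex set $S\cup\big((V(H)\setminus S)\times\mathbb Z\big)$. An edge $uv$ of $H-S$ gives the edges $(u,i)(v,i+\alpha(u,v))$. The set $S$ remains a clique, and its vertices are joined to all lifts of their neighbours. Let $\tau$ be the shift $(v,i)\mapsto(v,i+1)$.

Since $\alpha$ vanishes on triangles, the cliques of $H$ not contained in $S$ correspond to the $\tau$-orbits of such cliques in $\Gamma$. Thus $\Gamma$ inherits colours.

An *$s$-slicing* assigns a finite non-empty interval $J(v)\subseteq\mathbb Z$ to each vertex of $\Gamma-S$, so that adjacent vertices have intersecting intervals and $J(\tau v)=J(v)+s$. These are exactly the integer feasible points of (2), with $J(v,0)=[a_v,b_v]$.

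The $i$th *cut* is $Z_i=\{v:i,i+1\in J(v)\}$. The $i$th *segment* is the piece induced on $S\cup\{v:i\in J(v)\}$. Its terminals are $S$, its *left boundary* $Z_{i-1}$ and its *right boundary* $Z_i$.

The objective of (2) equals $|Z_1|+\dots+|Z_s|$. Keeping one cut in each period gives a $1$-slicing, so $|Z_i|\ge j$. A slicing is therefore optimal exactly when all its cuts have size $j$. A segment of an optimal slicing is *trivial* if it has no vertex outside $S$ and its left boundary. Its two boundaries then coincide.

**Lemma 12.** *Let $c_s$ be the number of optimal $s$-slicings without trivial segments, up to translation by multiples of $s$. Then*
$$\sum_{s\ge1}\frac{(-1)^{s-1}}{s}\,c_s=1.$$

*Proof.* Fix a vertex $v_0$ of $H-S$. For $s=1$, the real optimal solutions of (2) with $a_{v_0}=0$ form a non-empty polyhedron $\Pi$. It is bounded because $H-S$ is connected, and its vertices are integral by total unimodularity.

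For general $s$, the corresponding set is $s\Pi$. By Ehrhart's theorem, its number of integer points is a polynomial $E(s)$ with $E(0)=1$. Up to translation by multiples of $s$, there are thus $sE(s)$ optimal $s$-slicings. Deleting trivial segments gives
$$sE(s)=\sum_{t\ge1}\binom st c_t.$$
Only finitely many $c_t$ are non-zero, so this is an identity of polynomials. Compare the coefficients of $s$. ∎

**Lemma 13.** *Every segment of an optimal slicing is $r$-tame and has at most $r$ terminals, where $r=2K+2k+1$.*

*Proof.* There are at most $2K+k+1$ terminals. An interior vertex has all its neighbours in the segment, and none of its other translates. Thus the interior embeds in $H$, which bounds the treewidth. Moreover, a connected interior set $C$ projects to a connected set $\bar C$ whose neighbourhood is the projection of $N(C)$. Condition (b) follows from the corresponding property of atoms.

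If $N(\bar C)$ contains two non-adjacent vertices, tightness gives (a). Otherwise $Q=N(\bar C)$ is a clique, and primality gives $V(H)=\bar C\cup Q$. Take $Z\subseteq\bar C$ from (W2), and choose labels for $\alpha$ that vanish on $H-S-Z$. A path in $\Gamma-S$ that avoids the lifts of $Z$ then has constant second coordinate.

If two vertices of $N(C)\setminus S$ have different second coordinates, they satisfy (a) with the lift of $Z$ to $C$. If they all have coordinate $i$, then $C\cup((Q\setminus S)\times\{i\})$ contains exactly one lift of every vertex and edge of $H-S$. This forces $\alpha=0$, which is impossible. ∎

## 5.2 The Logarithm

*Proof of Proposition 11.* Fix $j\in[K]$ and a coloured ordered clique $S$ that extends $S_0$ and has no low vertices. Consider all pieces with terminals $S$ and two ordered boundaries of $j$ distinct vertices outside $S$. The boundaries may overlap. Two such pieces can be concatenated when the right boundary of the first and the left boundary of the second, each taken with $S$, induce the same coloured graph.

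Call a piece $P$ *accepted* if it is the segment of an optimal $1$-slicing of a member of $\mathcal K$ with a winding $(S,\alpha)$, where $\tau$ maps its left boundary to its right boundary in order.

**Acceptance is definable.** The two boundaries of $P$ must match, so that we can concatenate copies of $P$ indexed by $\mathbb Z$. Each vertex outside $S$ must lie in finitely many copies, and hence in at most $j+1$. No path of length at most three avoiding $S$ may join a vertex to a different translate of itself. These are first-order conditions on $P$.

When they hold, the quotient by the shift is a coloured graph $H$ with edge labels $\alpha$, and the concatenation is its cover. Use the lift of each vertex that first appears in copy $0$. The labels are then bounded, and are non-zero only on edges at the images of the boundary vertices. This labelled graph is first-order interpretable in $P$.

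The value of $\alpha$ on a family of disjoint cycles is a sum of boundedly many bounded terms. By (T2), we can therefore express the remaining conditions: $H\in\mathcal K$, surjectivity of $\alpha$, $\kappa(\alpha)=j$, and (W2).

**A trace.** Choose $q$ so that the $q$-type decides acceptance. Let $\mathcal A$ be the finite-dimensional $\overline{\mathbb Q}$-algebra spanned by these types and an added identity. The product is concatenation, or zero when the boundaries do not match.

Define a linear map $\chi:\mathcal A\to\overline{\mathbb Q}$ that is $1$ on accepted types and $0$ on the other basis elements. The products $PP'$ and $P'P$ have the same infinite concatenation, so one is accepted exactly when the other is. Hence $\chi(ab)=\chi(ba)$ for all $a,b\in\mathcal A$.

Weight a piece by its vertices and cliques that are not contained in the union of $S$ and the left boundary. Let $F_\theta$ be the resulting series of non-trivial $r$-tame pieces of type $\theta$, with $r$ as in Lemma 13. Put
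$$M=\frac1{j!}\sum_\theta F_\theta\,\theta.$$
By Proposition 5, the coordinates of $M$ are algebraic. They lie in $z\mathcal R$.

Consider a sequence of $s$ such pieces with accepted product. It is equivalent to a wound atom together with an optimal $s$-slicing without trivial segments, up to translation by multiples of $s$, and a $\tau$-invariant ordering of the cuts. Lemma 13 ensures that every such slicing occurs. There are $(j!)^s$ orderings.

Each vertex or clique of $\Gamma$ not contained in $S$ lies in a non-empty interval of segments, and is weighted only in the first. Thus one period accounts exactly once for each labelled vertex and each clique of $H$ not contained in $S$. Lemma 12 now gives
$$L=\sum_{S,j}\frac{w(S)}{|S\setminus S_0|!}\sum_{s\ge1}\frac{(-1)^{s-1}}s\chi(M^s)=\sum_{S,j}\frac{w(S)}{|S\setminus S_0|!}\,\chi\big(\log(1+M)\big).\tag{6}$$
Here $w(S)$ is the weight of $S$ with terminals $S_0$, and $\chi$ and $M$ depend on $S$ and $j$.

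**Evaluation.** Since $\chi$ is a trace, $\partial\,\chi(\log g)=\chi(g^{-1}\partial g)$ for every partial derivative $\partial$ and every $g\equiv1\pmod z$. As $S$ has no low vertices, (6) shows that $\dot L$ is algebraic. The same identity, with $\partial=\partial/\partial z$, shows that $\chi(\log g)$ is additive on products.

By the Wedderburn–Malcev theorem, $\mathcal A$ is the direct sum of its radical and a subalgebra that is a product of matrix algebras. Write $1+M=b(1+e)$, where $b$ is the component of $1+M$ in that subalgebra and $e$ lies in the radical. Both have algebraic coordinates.

The series $\log(1+e)$ is a finite sum, so it is algebraic. On each matrix algebra $\chi$ is a multiple of the usual trace, and $\operatorname{tr}\log=\log\det$. Hence (6) has the form (5). ∎

## 5.3 The Algebraic Remainder

*Proof of Theorem 10.* The series $\dot F_{\mathcal K}$ counts atoms with a marked low vertex $v$. Make $v$ and its neighbours terminals, dividing by the number of orderings of the neighbours.

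For a connected interior set $C$, the set $N(C)$ separates $C$ from $v$. It therefore contains two non-adjacent vertices, and tightness gives condition (a). So these pieces are $(5k+2)$-tame, and $\dot F_{\mathcal K}$ is algebraic by Proposition 5.

Let $f$ be $2F_{\mathcal K}-L$ with the variable $u$ inserted. By Proposition 11, $\partial f/\partial u$ is algebraic.

An atom with $n$ vertices has at most $kn$ edges. If it has $l$ low vertices, then $n\le2l+2h$. Hence $f\in\mathbb Q[z,x][[u]]$. Since $|\operatorname{Aut}H|$ divides $n!$, Corollary 9 shows that the denominator contributed by $H$ divides $(p_0!)^n$. Therefore
$$(p_0!)^{2h}f\big(z,x,(p_0!)^2u\big)\in\mathbb Z[z,x][[u]].$$
By Lemma 3, $f$ is algebraic. Since $u$ only rescales some variables, $2F_{\mathcal K}-L$ is algebraic too. Proposition 11 completes the proof. ∎

**Summary.** Atoms are counted by algebraic series and their logarithms. The logarithms come from windings.

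# 6 From Atoms to Graph Classes

A *branch* is a piece whose terminals are distinct and form a clique $S$, and whose interior is connected with neighbourhood $S$. For a clique $Q$ in a graph $G$, let $c(Q)$ be the number of components of $G-Q$ with neighbourhood exactly $Q$.

**Lemma 14.** *Let $G$ be a branch on $S$, and let $a(G)$ be the number of non-complete maximal prime induced subgraphs containing $S$. Then*
$$1=a(G)+\sum_{Q\supsetneq S}\big(1-c(Q)\big),\tag{7}$$
*where the sum runs over cliques.*

*Proof.* The maximal prime vertex sets are the bags of a tree decomposition in which adjacent bags intersect in cliques (Leimer, 1993). Let $m(Q)$ be the number of tree edges whose bags intersect exactly in $Q$.

By the Helly property of subtrees, every component counted by $c(Q)$ meets a bag containing $Q$. If $Q$ is itself a bag, it follows that $c(Q)=m(Q)=0$.

Otherwise, for each bag $A\supseteq Q$, primality shows that $A\setminus Q$ is connected and adjacent to every vertex of $Q$. Two such bags give the same component exactly when the tree path between them has no edge with intersection $Q$. Thus $c(Q)=m(Q)+1$.

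The bags containing $S$ form a tree. Subtracting its number of edges from its number of nodes gives (7), since the term for $Q=S$ is zero. ∎

*Proof of Theorem 1.* We first reduce to tight graphs. Join every pair of non-adjacent vertices that cannot be separated by at most $k$ other vertices, and give the new cliques a new colour. Such a pair shares a bag in every tree decomposition of width $k$, so the treewidth remains at most $k$. No new edge crosses a separator of size at most $k$, so the result is tight. This maps $\mathcal G$ bijectively onto a definable class with the same counts.

Choose $q$ so that $q$-types decide membership in this class, tightness, and treewidth at most $k$. Let $y_\theta(z)$ count the tight branches of treewidth at most $k$ and type $\theta$ by their interior vertices.

**Bundles.** A *bundle* is a possibly empty set of such branches glued along a common terminal clique. For a fixed coloured ordered clique, the types of bundles form a finite commutative monoid. In its algebra, put $Y=\sum_\theta y_\theta\theta$, summed over the branches on that clique.

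The coordinates of $e^Y$ count bundles by type. The coordinates of $Ye^Y$ count bundles with a marked branch. A finite-dimensional commutative algebra over $\overline{\mathbb Q}$ is a product of local algebras. Hence all these coordinates are sums of polynomials in $y$ multiplied by exponentials of linear forms in $y$.

**The equations.** Sum (7) over the branches $G$ of type $\theta$, with terminal clique $S$.

A branch with a marked clique $Q\supsetneq S$ consists of $Q$ and a bundle on each subset of $Q$ not contained in $S$. The bundle on $Q$ itself has $c(Q)$ branches. By (T1), the second term of (7) contributes a polynomial in $z$ and the bundle series, and this polynomial is divisible by $z$.

Next consider a branch with a marked non-complete maximal prime subgraph $A\supseteq S$. Then $A$ is an atom. Each component of $G-A$ has as its neighbourhood a clique of $A$ not contained in $S$. Conversely, gluing bundles to these cliques of an atom $A$ gives a branch in which $A$ is maximal prime.

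Record the types of the bundles in the colours of $A$. By (T3), the recoloured atoms that give type $\theta$ form a definable class $\mathcal K_\theta$. The first term of (7) therefore contributes $F_{\mathcal K_\theta}$, with each clique variable replaced by the corresponding bundle series. That series does not depend on the ordering of the clique.

An algebraic element of $\mathcal R$ remains an algebraic power series when expanded at any value of $x$. By Theorem 10 and Section 2.2, this contribution is exp-algebraic in $(z,y)$. It is divisible by $z$, since every atom has an interior vertex.

We have obtained a finite system
$$y=\Phi(z,y),\qquad\Phi(0,y)=0,\tag{8}$$
with $\Phi$ exp-algebraic. By the implicit function theorem, every $y_\theta(z)$ is exp-algebraic. Finally, a graph is a bundle on the empty clique. The generating function of $\mathcal G$ is thus a sum of bundle series, and is exp-algebraic. ∎

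**Summary.** Clique separators contribute exponentials and one implicit system. No other operation is needed.

# 7 Consequences

## 7.1 The Counting Assumption

**Corollary 15.** *Let $\mathcal Y$ be the set of graphs on $[n]$ in a fixed definable class of bounded treewidth, and let $\psi$ be the edge indicator vector. Then $|\mathcal Y|$ and the distinct entries of $\Psi$ and $C$ can be computed with $n\log^{O(1)}n$ arithmetic operations in a fixed number field.*

*Proof.* We have $\Psi_e=C_{e,e}$, and $C_{e,e'}$ depends only on $j=|e\cup e'|\in\{2,3,4\}$. Give $j$ vertices private colours and require the corresponding edges. This defines a class with $n(n-1)\cdots(n-j+1)\,C_{e,e'}$ members on $[n]$.

Apply Theorem 1. Newton iteration solves (1) to order $n$ at the cost of a constant number of multiplications of series of that length (Brent and Kung, 1978). ∎

## 7.2 Bounded Treewidth Is Necessary

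**Corollary 16.** *For a minor-closed class $\mathcal M$, the following are equivalent.*

1. *$\mathcal M$ has bounded treewidth.*
2. *Every definable subclass has an exp-algebraic generating function.*
3. *The generating function of every definable subclass satisfies an algebraic differential equation.*

*Proof.* The first statement implies the second by Theorem 1. For a solution of (1), the field $\overline{\mathbb Q}(z,y,e^y)$ is closed under differentiation and has finite transcendence degree. So the second implies the third.

If the treewidth is unbounded, then $\mathcal M$ contains all grids (Robertson and Seymour, 1986). The square grids of side $2^i$, $i\ge1$, are MSO-definable by a standard tiling construction. Their generating function is $\frac18\sum_{i\ge1}z^{4^i}$, which satisfies no algebraic differential equation (Mahler, 1930). ∎

## 7.3 A Limit Law

Let $G(z)$ be the generating function of a non-empty class $\mathcal G$, and let $\rho\in(0,\infty]$ be its radius of convergence. For $0<z<\rho$, the *Boltzmann distribution* gives each member on $[n]$ probability $z^n/(n!\,G(z))$.

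**Theorem 17.** *Let $\mathcal G$ be an MSO-definable class of bounded treewidth. The Boltzmann probability of every MSO sentence converges as $z\uparrow\rho$.*

*Proof.* We use the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994), and call its definable sets and functions *o-definable*. A bounded o-definable function has one-sided limits. The probability is a ratio of two generating functions, so it suffices to show that every such $G$ is o-definable on $(0,\rho)$.

At non-negative arguments, the series $f$ of Proposition 5 sums to the least solution of its system with values in $[0,\infty]$. Thus the series in that proposition are semialgebraic functions. Up to a polynomial, $F_{\mathcal K}$ is the integral of $\dot F_{\mathcal K}/u$ over $0<u<1$, with $u$ inserted as in Section 5. By Comte et al. (2000), a parametric integral of a non-negative semialgebraic function is o-definable, and so is the set where it is finite.

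Use MSO types in Section 6. Gluing $i$ or $i+1$ copies of a branch gives the same type when $i$ is large. The characters of the bundle monoids therefore take only the values $0$ and $1$. So the bundle series involve only real exponentials. Hence (8) has $\Phi=\Phi^+-\Phi^-$, where $\Phi^\pm$ have non-negative coefficients and o-definable sums.

Keep only the types of branches that occur in members of the tight class. Replacing such a branch by another of the same type preserves membership. Consequently, these types form a closed subsystem, and their series converge on $(0,\rho)$. The series $\Phi^\pm(z,y(z))$ converge there too, since the positive and negative parts of (7) are polynomially bounded in the number of vertices.

Every $y_\theta$ is strictly increasing. The curve $(z,y(z))$ therefore lies in the interior $\Omega$ of the region of the positive orthant where $\Phi^\pm$ converge. Put
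$$\Sigma=\{(z,y)\in\Omega:\ z<\rho,\ y=\Phi(z,y),\ \det(1-\partial_y\Phi)\ne0\}.$$
This set is o-definable, so it has finitely many connected components, each o-definable.

Along the curve, the determinant is analytic and equals $1$ at $z=0$. Its zeros are thus isolated. They divide the curve into arcs that are closed in $\Sigma$, and open in $\Sigma$ by the implicit function theorem. These arcs are components of $\Sigma$, so there are finitely many. Hence $y(z)$ and $G(z)$ are o-definable. ∎

The theorem fails for CMSO. For $i\in\{0,1\}$, let $\mathcal G_i$ consist of the forests in which every component is a star with at least two leaves and with $i$ leaves modulo $5$. Then
$$\log\frac{G_0(z)}{G_1(z)}=\frac z5\sum_{\zeta^5=1}(1-\zeta^{-1})e^{\zeta z}+O(z^2).$$
This is unbounded in both directions as $z\to\infty$. The probability of $\mathcal G_0$ within $\mathcal G_0\cup\mathcal G_1$ therefore has no limit.

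# 8 Conclusions

Every definable graph class of bounded treewidth is counted by finitely many equations of the kind already needed for trees and cycles. This gives counting formulae for the classes of bounded treewidth and bounded outerplanarity that Vembu (2009) had to relax.

We point to three directions for further work.

**Explicit equations.** The number of types makes our systems very large, and Theorem 2 supplies the algebraic part of (5) without a combinatorial interpretation. A direct proof might give usable equations for treewidth three.

**Graphs of a fixed size.** Theorem 17 concerns the Boltzmann distribution. We have not proved a limit law for the uniform distribution on $n$ vertices, where at least a restriction to residue classes of $n$ is necessary.

**Dense classes.** Our proof relies on vertex separators. We do not know whether Theorem 1 extends to bounded clique-width, which would include classes of partial orders.

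# References

- Y. André. *G-Functions and Geometry*. Vieweg, 1989.
- M. Artin and B. Mazur. On periodic points. *Annals of Mathematics*, 81, 1965.
- J. Baste, M. Noy and I. Sau. On the number of labeled graphs of bounded treewidth. *European Journal of Combinatorics*, 71, 2018. arXiv:1604.07273.
- F. Bergeron, G. Labelle and P. Leroux. *Combinatorial Species and Tree-like Structures*. Cambridge University Press, 1998.
- M. Bodirsky, O. Giménez, M. Kang and M. Noy. Enumeration and limit laws for series-parallel graphs. *European Journal of Combinatorics*, 28, 2007.
- R. P. Brent and H. T. Kung. Fast algorithms for manipulating formal power series. *Journal of the ACM*, 25, 1978.
- J. Castellví, M. Drmota, M. Noy and C. Requilé. Chordal graphs with bounded tree-width. arXiv:2301.00194, 2024.
- G. Chapuy, É. Fusy, M. Kang and B. Shoilekova. A complete grammar for decomposing a family of graphs into 3-connected components. *Electronic Journal of Combinatorics*, 15, 2008.
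- N. Chomsky and M.-P. Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*. North-Holland, 1963.
- G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.
- B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.
- P. Heinig, T. Müller, M. Noy and A. Taraz. Logical limit laws for minor-closed classes of graphs. *Journal of Combinatorial Theory, Series B*, 130, 2018. arXiv:1401.7021.
- H.-G. Leimer. Optimal decomposition by clique separators. *Discrete Mathematics*, 113, 1993.
- D. Lokshtanov, M. Pilipczuk, M. Pilipczuk and S. Saurabh. Fixed-parameter tractable canonization and isomorphism test for graphs of bounded treewidth. *SIAM Journal on Computing*, 46, 2017.
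- K. Mahler. Arithmetische Eigenschaften einer Klasse transzendental-transzendenter Funktionen. *Mathematische Zeitschrift*, 32, 1930.
- J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic*, 126, 2004.
- N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.
- S. Vembu. *Learning to Predict Combinatorial Structures*. PhD thesis, 2009. arXiv:0912.4473.
- G. X. Viennot. Heaps of pieces, I: Basic definitions and combinatorial lemmas. In *Combinatoire énumérative*. Springer, 1986.
- K. Zou, Y. Wang, Y. Chang, Y. Wang and O. Kuželka. Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871, 2026.
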